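# A Short Proof of the Characterization of Resilient Information Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several senders observe the same state, drawn from a finite set, and report it to a mediator, who recommends one of two actions to a receiver. Arieli, Geffner and Tennenholtz characterized the outcomes that can be implemented truthfully when up to $k$ senders, knowing the state, may deviate together. Apart from the receiver's constraints, these outcomes are described by an efficiently computable system of inequalities between pairs of states. We give a shorter, self-contained proof, for both $k$-resilience and strong $k$-resilience. An inequality arises when two coalitions with opposite goals together contain all the senders. One formula then defines the mediator, and a count gives the system in closed form.

## 1 Introduction

A platform that turns expert reports into recommendations can catch a lone liar by comparing the reports. This safeguard fails when half of the experts can lie together. The platform may then see two camps telling different stories, and it must respond in a way that rewards neither camp for lying.

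Arieli, Geffner and Tennenholtz [4] determined what the platform can still achieve. In their model, $n$ senders observe which of $m$ states has occurred, a mediator collects their reports, and a receiver chooses between actions $0$ and $1$. An outcome specifies the probability $x_\omega$ of action $0$ in each state $\omega$. Their main theorem says that resilience against coalitions of at most $k$ senders amounts to $O(m^2)$ inequalities $x_\omega\le x_{\omega'}$, which can be found in polynomial time. Throughout, as in their proof, a coalition evaluates a deviation after seeing the state.

The proof in [4] introduces a relation on the exponentially many report profiles and uses chains in this relation to order the states. It extends an outcome to all profiles by a rule with four cases, reduces long chains to short ones, and gives an algorithm that searches for the middle profile of a short chain. Strong resilience is then sketched with a second relation.

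Our proof works with sets of senders instead. It consists of three observations.

1. If a coalition that wants action $1$ in state $\omega$ and a coalition that wants action $0$ in state $\omega'$ together contain every sender, then $x_\omega\le x_{\omega'}$ is necessary.
2. These inequalities suffice for the senders. The mediator uses the largest $x_\omega$ among the states $\omega$ in which a coalition wanting action $1$ could have produced the reports.
3. Whether two such coalitions exist is decided by counting.

No chains, transitive closure or search algorithm are needed. The first two steps are the same for both notions of resilience, and the second also proves the efficient implementation theorem of [4].

### 1.1 Related Work

The model extends the cheap talk game of Crawford and Sobel [6], and the resilience notions come from Abraham, Dolev, Gonen and Halpern [1]. The theorems we prove are those of [4], which contains the only earlier proof for general $n$ and $k$ that we know of. The case of two senders without coalitions was settled by the same authors in [3].

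Our first observation uses the argument of [3, 4] that traps a mixed report profile between two unanimous ones. Related pairwise conditions for full revelation appear in Battaglini [5] and in Ambrus and Takahashi [2]. Our mediator is a lower envelope, a standard way to extend a function (compare McShane [8]). Such an envelope is also one of the two terms averaged in the construction of [4]. We show that it is enough by itself, on all profiles. The condition that two sets of potential cheaters cover all the players is familiar from the adversary structures of Hirt and Maurer [7].

The contribution here is the direct argument and the closed form of the system. The proofs use none of the results just cited.

## 2 Model

An *information aggregation game* $\Gamma$ has senders $S=\{1,\dots,n\}$, a receiver $r$, a set $\Omega$ of $m$ states with a common prior $p$, and actions $A=\{0,1\}$. Player $i\in S\cup\{r\}$ gets utility $u(i,\omega,a)$ from action $a$ in state $\omega$. The state is drawn from $p$ and shown to all senders. Each sender sends a report to a mediator, the mediator recommends an action, and the receiver, who sees only the recommendation, acts.

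### 2.1 Game mechanisms

A *mechanism* specifies strategies for the senders, the mediator and the receiver. Its *outcome* $o$ is the resulting map from states to distributions over $A$, and we say that the mechanism *implements* $o$. We write $o^*(\omega)$ for the probability of action $0$ in state $\omega$.

In an *honest* mechanism, reports are elements of $\Omega$, every sender reports the true state, and the receiver obeys the recommendation. Such a mechanism is given by a function
$$f:\Omega^n\to[0,1],$$
where $f(y)$ is the probability of recommending $0$ on the report profile $y$. It implements $o$ when $f(\omega,\dots,\omega)=o^*(\omega)$ for every $\omega$.

### 2.2 Resilient equilibria

Fix $k$ with $1\le k\le n$. A *deviation* in state $\omega$ is a choice of reports, possibly jointly randomized, by a nonempty set of at most $k$ senders. Everyone else follows the mechanism.

**Definition 1.** A mechanism is *$k$-resilient for the senders* if in no state does a deviation strictly increase the expected utility of every member of the deviating set. It is *strongly $k$-resilient for the senders* if in no state does a deviation strictly increase the expected utility of some member. It is *(strongly) $k$-resilient truthful* if, in addition, it is honest and the receiver cannot gain by changing her strategy.

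Expectations for the senders are conditional on the state. Section 6 explains why this is the reading that the theorem of [4] requires.

Honesty is no restriction, by the usual revelation argument [9]. Given any mechanism, let the mediator simulate each sender's strategy on his report, and then the original mediator and receiver. The outcome is unchanged, and every deviation from the new mechanism can be copied in the old one.

Let $E_r(o)$ be the receiver's expected utility under $o$, and let $U_a$ be her expected utility from always playing $a$. The following fact is also noted in [3, 4].

**Lemma 1.** *In an honest mechanism with outcome $o$, obedience is optimal for the receiver if and only if $E_r(o)\ge U_0$ and $E_r(o)\ge U_1$.*

*Proof.* She has four pure strategies: obey, always play $0$, always play $1$, and always disobey. They yield $E_r(o)$, $U_0$, $U_1$ and $U_0+U_1-E_r(o)$. If the first number is at least the second and the third, it is also at least the fourth. ∎

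## 3 Main Results

Both theorems are due to [4]. They concern the model above, with two actions, a commonly observed state, and resilience as in Definition 1. Running times count a comparison of two input numbers as one step.

**Theorem 1.** *For every game $\Gamma$ and every $k$, there is a system $E$ of at most $m(m-1)$ inequalities of the form $x_\omega\le x_{\omega'}$ with the following property. An outcome $o$ is implementable by a $k$-resilient truthful mechanism (respectively, a strongly $k$-resilient truthful mechanism) if and only if*

*(a) $x_\omega=o^*(\omega)$, $\omega\in\Omega$, solves $E$, and*

*(b) $E_r(o)\ge U_a$ for both $a\in A$.*

*The system can be computed in time $O(nm^2)$.*

Conditions (a) and (b) are linear in $o^*$. For rational inputs, the best implementable outcome for any given player can therefore be found in polynomial time by linear programming.

**Theorem 2.** *If $o$ is implementable as in Theorem 1, then it is implemented by a $k$-resilient (respectively, strongly $k$-resilient) truthful mechanism $f$ for which $f(y)$ can be computed from $\Gamma$, $k$, $o$ and $y$ in time $O(nm)$.*

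## 4 Proof of Theorem 1

By Lemma 1, condition (b) accounts for the receiver, so only the senders remain.

A small case shows where the inequalities come from. Let $n=3$ and $k=2$. Suppose that senders 1 and 2 prefer action $1$ in state $\omega$, and that sender 3 prefers action $0$ in state $\omega'$. The profile $y=(\omega',\omega',\omega)$ arises in state $\omega$ if senders 1 and 2 lie, and in state $\omega'$ if sender 3 lies. Deterring both lies requires $o^*(\omega)\le f(y)\le o^*(\omega')$. We show that constraints of this kind are the only ones.

### 4.1 The system and the mediator

Let $P_a(\omega)$ be the set of senders who strictly prefer action $a$ in state $\omega$. Call $K\subseteq S$ an *$a$-coalition at $\omega$* if $K$ is empty, or if $|K|\le k$ and

- $K\subseteq P_a(\omega)$, in the case of $k$-resilience;
- $K\cap P_a(\omega)\ne\emptyset$, in the case of strong $k$-resilience.

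Say that $K$ *can produce* $y$ at $\omega$ if $y_i=\omega$ for every $i\notin K$.

A deviation in state $\omega$ that makes action $a$ more likely strictly benefits exactly the senders in $P_a(\omega)$. If a randomized deviation makes $a$ more likely, then so does one of its realizations. Definition 1 therefore says that $f$ is resilient for the senders if and only if, for all $\omega$ and $y$,
$$
\begin{aligned}
f(y)&\ge f(\omega,\dots,\omega)&&\text{whenever a 1-coalition at }\omega\text{ can produce }y\text{ at }\omega,\\
f(y)&\le f(\omega,\dots,\omega)&&\text{whenever a 0-coalition at }\omega\text{ can produce }y\text{ at }\omega.
\end{aligned}\tag{1}
$$

**The system.** For distinct states $\omega,\omega'$, put $x_\omega\le x_{\omega'}$ in $E$ if
$$S=K\cup K'\quad\text{for some 1-coalition }K\text{ at }\omega\text{ and some 0-coalition }K'\text{ at }\omega'.\tag{2}$$

**Proposition 1.** *An outcome $o$ is implemented by some $f$ satisfying (1) if and only if $o^*$ solves $E$.*

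*Proof.* Suppose that $f$ implements $o$ and satisfies (1), and let $K,K'$ be as in (2). Let $y_i=\omega'$ for $i\in K$ and $y_i=\omega$ otherwise. Then $K$ can produce $y$ at $\omega$. Since $S\setminus K'\subseteq K$, the set $K'$ can produce $y$ at $\omega'$. Hence $o^*(\omega)\le f(y)\le o^*(\omega')$.

Conversely, suppose that $o^*$ solves $E$. With the convention $\max\emptyset=0$, define
$$f(y)=\max\{\,o^*(\omega):\text{ some 1-coalition at }\omega\text{ can produce }y\text{ at }\omega\,\}.\tag{3}$$
By definition, $f(y)\ge o^*(\omega)$ whenever a 1-coalition at $\omega$ can produce $y$ at $\omega$.

Now suppose that a 0-coalition $K'$ at $\omega'$ can produce $y$ at $\omega'$. Take any state $\omega\neq\omega'$ that occurs in (3), with its 1-coalition $K$. A sender outside $K\cup K'$ would be reporting both $\omega$ and $\omega'$. Thus $K\cup K'=S$, and so $o^*(\omega)\le o^*(\omega')$. It follows that $f(y)\le o^*(\omega')$.

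Applying both bounds to the empty coalition gives $f(\omega,\dots,\omega)=o^*(\omega)$ for every $\omega$. So $f$ implements $o$, and the two bounds are precisely (1). ∎

### 4.2 The system in closed form

Write $[i=j]$ for $1$ if $i=j$ and $0$ otherwise.

**Lemma 2.** *Let $P=P_1(\omega)$ and $Q=P_0(\omega')$.*

*(i) For $k$-resilience, (2) holds if and only if $P\cup Q=S$ and $\min(|P|,k)+\min(|Q|,k)\ge n$.*

*(ii) For strong $k$-resilience with $k<n$, (2) holds if and only if $n+[i=j]\le 2k$ for some $i\in P$ and $j\in Q$. With $k=n$, it holds if and only if $P\cup Q\neq\emptyset$.*

*Proof.* (i) The conditions are necessary because $K\subseteq P$, $K'\subseteq Q$, and both sets have size at most $k$. For sufficiency, list the senders with $P\setminus Q$ first, $P\cap Q$ next, and $Q\setminus P$ last. Let $K$ be the first $\min(|P|,k)$ senders and $K'$ the last $\min(|Q|,k)$.

(ii) Let $k<n$. If (2) holds, neither set is empty, so there are $i\in K\cap P$ and $j\in K'\cap Q$. Then
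$$2k\ge|K|+|K'|=n+|K\cap K'|\ge n+[i=j].$$
Conversely, put $i$ in $K$ and $j$ in $K'$. The other $n-2+[i=j]$ senders fit into the $2k-2$ remaining places.

Let $k=n$. If $P$ or $Q$ is nonempty, take the corresponding coalition to be $S$ and the other to be empty. Otherwise, only empty coalitions are available. ∎

Each test takes time $O(n)$. In (ii), note that $i\ne j$ can be chosen exactly when $P$ and $Q$ are nonempty and $|P\cup Q|\ge2$. Testing all pairs of states computes $E$ in time $O(nm^2)$. Together with Lemma 1 and Proposition 1, this proves Theorem 1. ∎

## 5 Proof of Theorem 2

Use the function (3), which gives a resilient truthful mechanism for $o$ by the proof of Proposition 1 and by Lemma 1. A state $\omega$ occurs in (3) exactly when $D=\{i:y_i\ne\omega\}$ is contained in a 1-coalition at $\omega$.

- For $k$-resilience, this means that $D\subseteq P_1(\omega)$ and $|D|\le k$.
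- For strong $k$-resilience, it means that $D=\emptyset$, or that $|D\cup\{i\}|\le k$ for some $i\in P_1(\omega)$.

Either test takes time $O(n)$ per state. ∎

## 6 Remarks on the Definitions

The proofs above do not depend on this section, which records two points about the definitions in [4].

**When deviations are evaluated.** The definition of resilience in [4] speaks of expected utility, while the proof there compares utilities state by state. One might instead average over the prior before comparing.

For strong resilience this changes nothing when $p$ has full support, since a member who gains on average gains in some state, and a coalition can confine its deviation to a single state. If some states have probability zero, make all senders indifferent in those states, and Theorems 1 and 2 again apply.

For ordinary $k$-resilience, averaging would make Theorem 1 false. Take $n=k=2$, three equally likely states, and an indifferent receiver. Action $1$ always gives the senders $0$. Across the three states, action $0$ gives sender 1 the utilities $(2,-1,0)$ and sender 2 the utilities $(-1,2,0)$.

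The outcome $o^*=(1,0,1)$ is implemented by $f(y)=o^*(y_1)$, because sender 1 already gets his maximum and sender 2 has no influence. By symmetry, $(0,1,1)$ is also implementable. Their midpoint $(\tfrac12,\tfrac12,1)$ is not: it gives each sender $\tfrac16$ on average, and both get $\tfrac13$ by always reporting the third state. Under averaging, the implementable set is thus not convex, and no linear system describes it.

**Members who report truthfully.** Under strong resilience, the member who gains need not be one who lies. Take $n=3$, $k=2$ and two states $\omega,\omega'$. Let sender 1 prefer action $1$ in $\omega$ and action $0$ in $\omega'$, and let the other senders be indifferent. The coalitions $\{1,2\}$ and $\{1,3\}$ force $o^*(\omega)\le o^*(\omega')$.

The relation in [4, Section 4.2] requires a beneficiary to change his own report, so it omits this inequality. The statement of the theorem is unaffected, and Lemma 2(ii) gives the system that matches the definition.

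## 7 Conclusion

With two actions and a commonly observed state, the senders constrain an outcome only through pairs of opposed coalitions that together contain all of them. This yields the characterization of [4], its system of inequalities in closed form, and an explicit mediator, for both notions of resilience. We have not treated the extension in [4] to senders with different private signals.
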